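# Interleaving vs. Collecting the Data First: Limits on Adaptive Input Uncertainty Reduction

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the inputs of a simulator are uncertain, an optimisation budget can be spent on simulation runs or on real data. The BICO algorithm of Ungredda, Pearce and Branke interleaves the two, and in their experiments it roughly ties with a tuned benchmark that buys all its data first, evenly from all sources. We ask how much better any algorithm could do. We work in the model of their Gaussian process experiments: a known kernel that is isotropic squared exponential in the $J$ inputs, a uniform prior on the inputs, and $J$ Gaussian sources with equal noise and cost. If an algorithm halves the expected opportunity cost of the best solution available without data, then an even split matches it with at most a universal constant times the data, when simulation is free. The constant depends on neither $J$ nor the solution space. We then count both costs, for a fixed finite solution space, fixed simulation noise, and budgets that cover one observation per source. Among algorithms that gain a fixed share of the possible improvement over guessing, the largest factor saved in total budget is $(2+o(1))\ln J$, and an example attains it.

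**Keywords:** Input Uncertainty, Simulation Optimisation, Gaussian Processes, Adaptivity Gap

## 1 Introduction

A solution found by optimising a simulator is only as reliable as the simulator's inputs. Better inputs require real observations, and these compete with simulation runs for the same budget.

Ungredda, Pearce and Branke (2020) let a value of information rule, BICO, decide between the two at every step. They compare it with a two-stage benchmark, which spends a fixed part of the budget evenly on the data sources and the rest on simulation. BICO performs about as well as the benchmark with the best fixed split.

One might expect a cleverer algorithm to do far better. Simulation reveals which inputs matter for the decision at hand, and which input matters next can depend on the values observed for the others. The elementary argument, buying in advance everything the algorithm might ask for, leaves room for a saving of a factor $J$ in data.

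We show that little of this room can be used in the Gaussian process model of their experiments. Once the data remove a fixed fraction of the opportunity cost, the saving in data is bounded independently of $J$ and of the solution space. When data are scarcer the saving can grow, but only logarithmically, provided the solution space is a fixed finite set and the algorithm gains a fixed share of the possible improvement over guessing. We find its leading constant, which is 2. The bounds cover algorithms with any lookahead, even those handed the entire response surface.

Section 2 discusses earlier work and Section 3 defines the problem. Section 4 states the bounds, Section 5 gives examples, and Section 6 concludes. The proofs are in the Appendix.

## 2 LITERATURE REVIEW

Pearce and Branke (2017) adapt Bayesian optimisation to a fixed distribution of uncertain inputs. Wu and Zhou (2017) and Xu, Glynn and Zheng (2020) divide a budget between a data stage and a later simulation stage. Ungredda, Pearce and Branke (2020) interleave the two, and their comparison with the two-stage approach is numerical.

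Later work optimises the allocation for a fixed problem instance as the budget grows. Song and Kim (2025) optimise a large deviations rate and report better empirical performance than BICO. Wang and Zhou (2025) derive allocations from asymptotic normality. These results do not bound the advantage of an arbitrary algorithm at a finite budget. Our criterion is also different, since we average the opportunity cost over the prior.

The benefit of adaptivity has been bounded for other problems, including sparse estimation (Arias-Castro, Candès and Davenport, 2013), probing in combinatorial optimisation (Guha and Munagala, 2008) and Boolean function evaluation (Hellerstein et al., 2022). For the present problem we know of no earlier bound better than the elementary one.

Our proofs borrow several ideas. The coordinate-by-coordinate coupling is due to Marton (1986) and Talagrand (1996). We pass from one solution to many with the comparison theorem of van Handel (2025), and with a martingale form of the soft-maximum argument of Chatterjee (2005). Bounding an adaptively built martingale through the martingales of its derivatives resembles the treatment of decision trees by Girish, Tal and Wu (2021).

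## 3 PROBLEM FORMULATION

Solutions lie in a compact set $X$, finite or continuous, and inputs lie in $A=[0,1]^J$. The target function $\theta$ is a centred Gaussian process with continuous paths and known covariance

$$k_X(x,x')\,k(a,a'),\qquad k(a,a')=\exp\big(-|a-a'|^2/2l^2\big),\qquad k_X(x,x)\le1 .$$

The true input $a^*$ is uniform on $A$ and independent of $\theta$. A simulation run at $(x,a)$ costs $c_f$ and returns $\theta(x,a)$ plus $N(0,\sigma^2)$ noise, with $\sigma>0$. An observation from source $s\in\{1,\dots,J\}$ costs $c_d$ and returns $a_s^*$ plus $N(0,\tau^2)$ noise. All noises are independent.

An algorithm chooses actions sequentially, possibly at random, and recommends a solution $x_r$. Its *value* is $\mathbb E\,\theta(x_r,a^*)$. Let $Z$ be a centred Gaussian process with covariance $k_X$, and assume $w=\mathbb E\max_xZ(x)>0$. The expected opportunity cost is

$$\mathbb E\big[\max_x\theta(x,a^*)-\theta(x_r,a^*)\big]=w-\text{value}.$$

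Guessing has value $0$, and perfect knowledge has value $w$.

A *two-stage procedure* first takes the same fixed number of observations from every source, and afterwards only simulates, by any rule.

By the *finite case* we mean that $X$ has $K\ge2$ elements and that the matrix $\Sigma$ of $k_X$ has least eigenvalue $\lambda_{\min}>0$.

## 4 Limits of Interleaving

### 4.1 Value of the Two-Stage Procedure

We say that $j$ observations from one source have *precision* $j/\tau^2$. Let $W(b)$ be the best value obtainable when $\theta$ is known and every source is observed with precision $b$. The Appendix defines this for all real $b\ge0$. It is the value of the two-stage procedure when simulation is free.

In particular, $W(0)$ is the value of the best *compromise solution*, which maximises the average of $\theta$ over the prior. We say that a value *removes a fraction $\zeta$ of the compromise loss* if it is at least $W(0)+\zeta\,(w-W(0))$.

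### 4.2 Value of an Arbitrary Algorithm

Let $V(m)$ be the supremum of the value over algorithms that know $\theta$ and take at most $m\ge1$ observations. This bounds the value of every algorithm with $m$ observations, including BICO, however much it simulates. Put

$$\beta=\frac{m}{J\tau^2},\qquad N=\max\{1,\min(J,1/\beta)\}.$$

Here $\beta$ is the precision given by an even split of the $m$ observations, and $N$ measures how scarce they are. Taking $m$ observations from every source in advance shows that

$$V(m)\le W(J\beta).\tag{1}$$

### 4.3 Properties of Interleaving

The first result replaces the factor $J$ in (1) by a constant.

**Theorem 1.** *For each $\zeta\in(0,1)$ there is a constant $C(\zeta)$, depending on nothing else, with the following property. If $V(m)$ removes a fraction $\zeta$ of the compromise loss, then*

$$V(m)\le W\big(C(\zeta)\,\beta\big).$$

The second result also covers budgets at which the data remove very little of that loss.

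**Theorem 2.** *In the finite case, let $\varepsilon,\eta\in(0,1)$ and suppose $V(m)\ge\eta w$. Then*

$$V(m)\le W(L\beta),\qquad L=(2+\varepsilon)\ln N+C(\varepsilon,\eta)\ln K .$$

The third result charges the two-stage procedure for its simulation runs.

**Theorem 3.** *In the finite case, suppose an algorithm uses at most $m$ observations and $n$ runs and has value at least $\eta w$. Then some two-stage procedure has at least the same value, with $\lceil Lm/J\rceil$ observations per source and at most $\Gamma n$ runs. Here $L$ has the form given in Theorem 2 and*

$$\Gamma=C(\eta)\,K\,(1+\sigma^2/\lambda_{\min})(1+1/\sigma^2).$$

*If the algorithm removes a fraction $\zeta$ of the compromise loss, one may take $\eta=\zeta$ and let $L$ depend on $\zeta$ alone.*

## 5 RESULTS AND DISCUSSION

### 5.1 An Algorithm That Attains the Bound

The constant 2 cannot be lowered. The example first simulates to find the two best compromise solutions. It then buys data only on the inputs to which their difference is most sensitive.

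**Theorem 4.** *In the finite case, let $\varepsilon,\eta\in(0,1)$. Suppose $m\ge J$ and $N\ge N_0(\varepsilon)$. For every sufficiently large lengthscale $l$, some algorithm with at most $m$ observations and a fixed finite number of runs has value greater than both $\eta w$ and $W\big((2-\varepsilon)\beta\ln N\big)$.*

For an algorithm with budget $B$, let $B_2$ be the infimum of the budgets at which a two-stage procedure matches its value. We call $B_2/B$ its *saving*.

**Corollary 1.** *In the finite case, fix $X$, $k_X$, $\sigma$ and $\eta\in(0,1)$. Take the supremum of the saving over $l,\tau,c_f,c_d$, over budgets $B\ge Jc_d$, and over algorithms with value at least $\eta w$. As $J\to\infty$, this supremum is $(2+o(1))\ln J$.*

*Proof.* Apply Theorem 3 with $m=\lfloor B/c_d\rfloor$ and $n=\lfloor B/c_f\rfloor$. It gives $B_2\le(L+1+\Gamma)B$, and $N\le J$. For the converse, apply Theorem 4 with $m=\tau^2=J$, so that $N=J$. Choose $c_f$ so small that the runs cost at most $\varepsilon Jc_d$. ∎

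### 5.2 Unknown Relevance

Ungredda, Pearce and Branke note that BICO assigns no value to an input with infinite lengthscale. If it is unknown which inputs are of this kind, (1) cannot be improved.

To see this, take the finite case and let $\theta$ depend on one uniformly chosen input only, with a large lengthscale $l$. A two-stage procedure with $j$ observations per source has value at most $w\,g(j/\tau^2)$. Here $g$ is the function of Lemma 2, which is strictly increasing for large $l$. With enough runs, an algorithm identifies the relevant input and gets arbitrarily close to $w\,g(m/\tau^2)$. Matching it requires $j\ge m$, a factor $J$ in data, at every accuracy.

Thus a saving of order $J$ can come from learning the lengthscales. Under the conditions of our theorems, it cannot come from learning the response surface when there is one known lengthscale.

## 6 CONCLUSION

In the model of Section 3, no algorithm that removes a fixed fraction of the compromise loss saves more than a constant factor in data over an even split. Under the conditions of Corollary 1, the largest saving in total budget is $(2+o(1))\ln J$. This limits how far the near tie between BICO and the tuned benchmark can be improved.

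We have not optimised the constants, so for very small $J$ the bounds add nothing to (1). The second stage in Theorem 3 is plain Monte Carlo, and we make no claim about a second stage that uses the knowledge gradient. Extending Theorem 3 to continuous $X$, and all the results to known unequal lengthscales, remains open.

## A Appendix

We first compute how fast $W$ grows. We then bound the gain of an adaptive algorithm, separately for plentiful and for scarce data, and deduce Theorems 1 and 2. The last two subsections prove Theorems 3 and 4. The positive constants $c,C$ may change from line to line.

### A.1 The Two-Stage Value

Represent source $s$ by the path $t\mapsto a_s^*t+\mathsf B_s(t)$, with independent Brownian motions $\mathsf B_s$. Its observations are $\tau^2$ times the increments over consecutive intervals of length $1/\tau^2$. Precision $b$ means reading the path up to time $b$. The posterior of $a_s^*$ then has density proportional to $e^{ya-ba^2/2}$ on $[0,1]$, where $y$ is the endpoint of the path.

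Under adaptive reading the joint posterior $\pi_t$ remains a product of such laws. While source $s$ is being read, the filtering equation is

$$d\!\int\psi\,d\pi_t=\operatorname{Cov}_{\pi_t}(\psi,a_s)\,d\mathsf B_t ,\tag{2}$$

where $\mathsf B$ is the innovation Brownian motion.

We use the following known facts.

- **(F1)** A log-concave law on $\mathbb R$ with variance $\nu$ has $j$-th absolute central moment at most $C_j\nu^{j/2}$. It satisfies $\operatorname{Var}\psi\le12\nu\,\mathbb E\psi'^2$ (Bobkov, 1999).
- **(F2)** A posterior of precision $b>0$ is a $b^{-1/2}$-Lipschitz image of $N(0,1)$ (Caffarelli, 2000), so it is subgaussian with variance proxy $1/b$. Its monotone coupling with a law of relative entropy $H$ has mean squared distance at most $2H/b$ (Talagrand, 1996).
- **(F3)** For $J$ centred subgaussian variables with variance proxy $u$, the sum of the $q$ largest squares has mean at most $Cuq\ln(eJ/q)$.
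- **(F4)** Let $Y$ be a centred random vector with $\mathbb P(|\langle z,Y\rangle|>t)\le2e^{-t^2/2}$ for all unit vectors $z$ and all $t\ge0$. Then $\mathbb EF(Y)\le\mathbb EF(CG)$ for every convex $F$, where $G$ is standard Gaussian and $C$ is universal (van Handel, 2025, Theorem 1.1).

Let $\nu_b$ be the posterior variance of one input at precision $b$, and put $\rho(b)=\min(1/12,1/b)$.

**Lemma 1.** *We have $\nu_b\le\rho(b)$ and $\mathbb E\nu_b\ge\max\{\rho(b)/3,\ 1/12-b/144\}$.*

*Proof.* The bound $1/b$ is (F2). For the bound $1/12$, compare the posterior density $f_1$ with the density $f_2\propto e^{\lambda a}$ on $[0,1]$ that has the same mean. By log-concavity, the set where $f_1\ge f_2$ is an interval $[z_1,z_2]$. Hence $\int(a-z_1)(a-z_2)(f_1-f_2)\le0$, so $\nu_b$ is at most the variance of $f_2$. That variance is

$$\frac1{\lambda^2}-\frac1{4\sinh^2(\lambda/2)}=\sum_{j\ge1}\frac{2(4\pi^2j^2-\lambda^2)}{(4\pi^2j^2+\lambda^2)^2}\le\frac1{12}.$$

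By (2), $\mathbb E\nu_b=1/12-\int_0^b\mathbb E\nu_t^2\,dt\ge1/12-b/144$.

Finally, the prior has differential entropy $0$, and the data carry information at most $\frac12\ln(1+b/12)$. The normal law maximises entropy at a given variance, so $\mathbb E\nu_b\ge[2\pi e(1+b/12)]^{-1}\ge\rho(b)/3$. ∎

**Lemma 2.** *We have $W(b)=w\,g(b)^J$, where $g$ is continuous and nondecreasing and tends to $1$. With universal constants,*

$$g(b)\le\exp\big(-c\min\{1,\rho(b)/l^2\}\big),\tag{3}$$

*and, whenever $\rho(b)/l^2\le1/2$,*

$$g'(b)=\big(1+O(\rho(b)/l^2)\big)\,\frac{\mathbb E\nu_b^2}{2l^2}.\tag{4}$$

*Proof.* Given a posterior $\pi$ independent of $\theta$, the process $\int\theta\,d\pi$ has the law of $\sqrt v\,Z$, where $v=\iint k\,d\pi\,d\pi$. This $v$ is a product of $J$ independent one-dimensional factors, each distributed as some $v_b$. The formula therefore holds with $g(b)=\mathbb E\sqrt{v_b}$. The variable $\sqrt{v_b}$ is the norm of the kernel mean embedding of the posterior, which is a bounded continuous martingale. So $g$ is continuous and nondecreasing. Jensen's inequality gives

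$$v_b\ge e^{-\rho(b)/l^2},\qquad v\ge e^{-J\rho(b)/l^2},\tag{5}$$

and hence $g\to1$.

Let $a,a'$ be independent draws from the one-dimensional posterior, and let $\mu$ be its mean. By Lemma 1, (F1) and the Paley–Zygmund inequality, $(a-a')^2\ge\rho(b)/3$ with unconditional probability at least $c$. Since $g^2\le\mathbb Ek(a,a')$, this proves (3).

By (2) and Itô's formula, $\sqrt{v_b}$ has drift $(I_2-I_1^2/v_b)/(2\sqrt{v_b})$. Here $I_1$ and $I_2$ are the posterior means of $(a-\mu)k(a,a')$ and $(a-\mu)(a'-\mu)k(a,a')$. Expanding $k$ and using (F1),

$$I_2=\nu_b^2/l^2+O(\nu_b^3/l^4),\qquad I_1=O(\nu_b^{3/2}/l^2),\qquad v_b=1-O(\nu_b/l^2).$$

This proves (4). ∎

One consequence of (3) is that, for suitable $J_0(\eta)$ and $R(\eta)$,

$$W(b)\ge\eta w/2\ \text{ and }\ J\ge J_0(\eta)\quad\Longrightarrow\quad J\rho(b)/l^2\le R(\eta).\tag{6}$$

### A.2 A Decomposition of the Gain

Let $X$ be finite, with $\Sigma$ possibly singular. Write $\theta=\Sigma^{1/2}\vartheta$, where $\vartheta$ has independent components with covariance $k$. Suppose $a^*$ has a fixed law $\pi$ and is independent of $\theta$. Define

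$$h(a)=\int k(a,\cdot)\,d\pi,\qquad v=\int h\,d\pi,\qquad \phi=h/v,\qquad U=\int\theta\,d\pi,\qquad \theta^\perp=\theta-\phi U,$$

and define $\vartheta^\perp$ in the same way. Then $U$ has the law of $\sqrt v\,Z$ and is independent of $\vartheta^\perp$. We have $\int\vartheta^\perp d\pi=0$. Every linear functional has no larger variance under $\vartheta^\perp$ than under $\vartheta$.

Let $x_0$ be the first maximiser of $U$. For $\varphi>0$ and $z\in\mathbb R^X$, put

$$D(\varphi,z)=\max_x\big\{\varphi\,(U(x)-U(x_0))+z(x)-z(x_0)\big\}.$$

This is nonnegative, convex in $z$ and nonincreasing in $\varphi$. For $Z$ independent of $U$ and fixed $\varphi,t>0$,

$$\mathbb ED(\varphi,tZ)=w\big(\sqrt{\varphi^2v+t^2}-\varphi\sqrt v\big)\le\frac{wt^2}{2\varphi\sqrt v}.\tag{7}$$

Suppose an algorithm that knows $\theta$ ends with posterior $\tilde\pi$. Put $\tilde\phi=\int\phi\,d\tilde\pi$ and $M=\int\theta^\perp d\tilde\pi$. The posterior mean of $\theta(\cdot,a^*)$ is $\tilde\phi U+M$, and $\mathbb E\theta(x_0,a^*)=w\sqrt v$. Therefore

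$$\text{value}\le w\sqrt v+\mathbb ED(\tilde\phi,M).\tag{8}$$

### A.3 Plentiful Data

**Proposition 1.** *For $\delta\in(0,1]$ and $R>0$ there is $L_0(\delta,R)$ with the following property. If $b\ge\delta$, $J\rho(b)/l^2\le R$ and $b\ge L_0\beta$, then $V(m)\le W(b)$.*

*Proof.* Constants in this proof may depend on $\delta$ and $R$, but not on $L_0$. By (1) we may assume $J>L_0$. By continuity of the paths and passage to finite nets, we may assume $X$ is finite. Put

$$u=\frac2b,\qquad r=\frac{Ju}{l^2},\qquad q=\Big\lceil\frac{2J}{L_0}\Big\rceil,\qquad \kappa=q\ln\frac{eJ}q,\qquad\gamma=\sqrt{\kappa/J}.$$

Since $\rho(b)\ge\delta/(12b)$, we have $r\le24R/\delta$. For $L_0\ge3$ we have $q\le J$ and $\gamma\le1$, and $\gamma\to0$ uniformly as $L_0\to\infty$.

For large $L_0$, (4) and Lemma 1 give $g'\ge\rho(b)^2/(36l^2)$ on $[b/2,b]$. With (5), this yields

$$W(b)-W(b/2)\ge wJg(b/2)^{J-1}\big(g(b)-g(b/2)\big)\ge cwr.\tag{9}$$

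We will show that $V(m)\le W(b/2)+Cwr\sqrt\gamma$, which suffices for large $L_0$.

*Step 1: reduction to uncovering coordinates.* Give the algorithm every path up to time $b/2$. Whenever it wants to read source $s$ beyond that time, reveal $a_s^*$, so that it can generate the rest of the path itself. This happens for at most $2J\beta/b\le q$ sources.

We may therefore assume that the algorithm uncovers a set $S$ of exactly $q$ coordinates, one at a time. Condition on the initial paths and on its private randomness. Apply Section A.2 to the posterior $\pi=\bigotimes_s\pi_s$ given the initial paths, and let $\mu$ be the mean of $\pi$. By (5), $v\ge e^{-r}$. Define the event

$$\mathcal G=\Big\{\sum_{s\in S}(a_s^*-\mu_s)^2\le\gamma uJ\Big\}.$$

*Step 2: a subgaussian bound.* Condition also on $U$. For a unit vector $z$, let $f=\langle z,\vartheta^\perp\rangle$. We claim that, for $t>0$,

$$\mathbb P\Big(\mathcal G,\ \int f\,d\tilde\pi>t\Big)\le\exp\Big(-\frac{t^2}{C\gamma r}\Big).\tag{10}$$

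Let this event have probability $e^{-p}>0$, and let $\mathbb P'$ be the law conditioned on it. The event is determined by $\vartheta^\perp$ and the uncovered coordinates. Given these, the other coordinates are still independent with laws $\pi_s$ under $\mathbb P'$.

Construct $a'\in A$ in the order of uncovering. When $s$ is uncovered, obtain $a_s'$ from $a_s^*$ by the monotone map that takes its $\mathbb P'$-law, given $\vartheta^\perp$ and the past, to $\pi_s$. For $s\notin S$ put $a_s'=a_s^*$. Each new coordinate $a_s'$ has law $\pi_s$ given $\vartheta^\perp$ and the past, so $a'$ has law $\pi$ and is independent of $\vartheta^\perp$. In particular $\mathbb E'f(a')=0$, and

$$t\le\mathbb E'[f(a^*)-f(a')].\tag{11}$$

By the chain rule, the expected relative entropies of the successive conditional laws sum to at most $p$. So (F2) gives $\mathbb E'|a^*-a'|^2\le2up$. The definition of $\mathcal G$, with (F3) applied to $a'-\mu$, bounds the same quantity by $2\gamma uJ+Cu\kappa$. As $\kappa\le\gamma J$,

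$$\mathbb E'|a^*-a'|^2\le Cu\min(p,\gamma J).\tag{12}$$

For $\lambda>0$ define

$$F_\lambda=\sup_a\big\{f(a)-f(a')-\lambda|a-a'|^2\big\},$$

where $a\in A$ ranges over points that differ from $a'$ in at most $q$ coordinates.

First fix $a'$ and let $f$ have its original Gaussian law. Its increments have standard deviation at most $1/l$ times the distance. By the Sudakov–Fernique inequality and (F3), the supremum of $f(a)-f(a')$ over such points within distance $d$ has mean at most $C\sqrt\kappa\,d/l$. By Gaussian concentration it is subgaussian with variance proxy $d^2/l^2$.

If $F_\lambda>y$, then for some $j\ge0$ an increment within distance $(2^{j+1}y/\lambda)^{1/2}$ exceeds $2^jy$. A union bound over $j$ gives

$$\mathbb P(l^2\lambda F_\lambda>y')\le\sum_{j\ge0}e^{-2^jy'/16}\le2e^{-y'/16}\qquad\text{for }y'\ge C\kappa .$$

Under $\mathbb P'$ the point $a'$ is independent of $f$, and the law of $f$ has density at most $e^p$ with respect to its original law. Hence $\mathbb E'F_\lambda\le C(\kappa+p)/(l^2\lambda)$.

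Now (11) gives $t\le\lambda\,\mathbb E'|a^*-a'|^2+\mathbb E'F_\lambda$. Using (12) and optimising $\lambda$,

$$t^2\le C\frac u{l^2}\min(p,\gamma J)\,(\gamma J+p)\le C\gamma rp .$$

This proves (10).

*Step 3: the gain on $\mathcal G$.* On $\mathcal G$, Jensen's inequality gives $\tilde\phi\ge\int h\,d\tilde\pi\ge e^{-3r/2}=:\varphi_0$. Let $\iota$ be an independent random sign. Since $D\ge0$,

$$\mathbb E\big[1_{\mathcal G}D(\tilde\phi,M)\big]\le2\,\mathbb ED(\varphi_0,\iota1_{\mathcal G}M).$$

Given $U$, the vector $\iota1_{\mathcal G}\int\vartheta^\perp d\tilde\pi$ is centred, and (10) lets us apply (F4) to it. By (7), the right side is at most $2\,\mathbb ED(\varphi_0,C\sqrt{\gamma r}\,Z)\le Cw\gamma r$.

*Step 4: the gain off $\mathcal G$.* Let $\mathcal H$ be the event that the $q$ largest values of $(a_s^*-\mu_s)^2$ sum to more than $\gamma uJ$. It contains $\mathcal G^c$ and is independent of $\theta$. By (F3) and Markov's inequality, $\mathbb P(\mathcal H)\le C\gamma$.

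By Jensen's inequality, $D(\tilde\phi,M)$ is at most the posterior mean of the nonnegative variable $\max_x\theta(x,a^*)-\theta(x_0,a^*)$. Given $a^*=a$, this variable has mean

$$w\big(1-h(a)/\sqrt v\big)\le w(1-h(a))\le w\,\frac{|a-\mu|^2+uJ}{2l^2}.$$

The last expression has $L^2(\pi)$ norm at most $Cwr$. Enlarging $\mathcal G^c$ to $\mathcal H$ and applying Cauchy–Schwarz gives $\mathbb E[1_{\mathcal G^c}D(\tilde\phi,M)]\le Cwr\sqrt\gamma$.

Insert Steps 3 and 4 into (8) and average over the initial paths. This gives $V(m)\le W(b/2)+Cwr\sqrt\gamma$, and (9) completes the proof. ∎

### A.4 Scarce Data

**Proposition 2.** *For $\varepsilon\in(0,1)$ and $R>0$ there are $\delta\in(0,1]$ and $C_1$ with the following property. In the finite case, if $b\le\delta$, $J/(12l^2)\le R$ and $b\ge L\beta$ with $L=(2+\varepsilon)\ln N+C_1\ln K$, then $V(m)\le W(b)$.*

*Proof.* Constants in this proof may depend on $R$. We choose $\alpha>0$ small, then $\delta$ small and $p_0$ large, and then $C_1$ large. By (1) we may assume $J>L$, so $l$ is as large as we wish. Put

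$$p=\ln(24NK^2)+p_0,\qquad\omega=J\beta/144,\qquad T=\omega/l^2 .$$

Then $p\le L$, and so $pT\le\delta R$. Apply Section A.2 with $\pi$ uniform, so that $v\ge e^{-R}$ and $W(0)=w\sqrt v$.

We may assume the algorithm uses all $m$ observations. At time $t\in[0,J\beta]$ it reads a source $s_t$. Let $\mathbb E_t$ and $\operatorname{Cov}_t$ refer to the posterior $\pi_t$, and let $\nu_s(t)$ be the posterior variance of $a_s^*$. In Steps 1 and 2, all norms $\|\cdot\|_p$ and probabilities are conditional on $U$.

*Step 1: weights.* Let $\omega_s=\int1\{s_t=s\}\,\nu_s(t)^2\,dt$. Lemma 1 gives

$$\sum_s\omega_s\le\omega,\qquad\omega_s\le\min\Big(\omega,\int_0^\infty\rho^2\Big)=\min(\omega,1/6)\le\frac{24N\omega}J .$$

Suppose that for each $s$ we have at most $K^2$ variables $\xi_{s,i}\ge0$, with $\|\xi_{s,i}\|_p\le\bar\xi$. Hölder's inequality gives

$$\Big(\sum_s\omega_s\max_i\xi_{s,i}\Big)^p\le\omega^{p-1}\,\frac{24N\omega}J\sum_{s,i}\xi_{s,i}^p .$$

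Since $24NK^2\le e^p$, it follows that

$$\Big\|\sum_s\omega_s\max_i\xi_{s,i}\Big\|_p\le e\,\omega\,\bar\xi.\tag{13}$$

*Step 2: quadratic variation.* Let $d(x,x')$ be the standard deviation of $Z(x)-Z(x')$. Let $f$ range over the functions $(\theta^\perp(x,\cdot)-\theta^\perp(x',\cdot))/d(x,x')$ with $x\ne x'$. Each has the law of one component of $\vartheta^\perp$. Define

$$Q_t=\int_0^t\max_f\operatorname{Cov}_{t'}(f,a_{s_{t'}})^2\,dt',\qquad Q=Q_{J\beta}.$$

Integrating out the other coordinates and using the mean value theorem gives

$$|\operatorname{Cov}_t(f,a_s)|\le\nu_s(t)\,\big(|\mathbb E_t\partial_sf|+\mathbb E_tO_s\big),\qquad O_s=\int_0^1|\partial_s^2f|\,da_s .$$

We bound the bracket by three estimates.

1. The variable $\mathbb E_0\partial_sf$ is centred normal with variance at most $v/l^2$, because $\partial_{a_s}\partial_{a_s'}k\le k/l^2$. By Stirling's formula, $\|\mathbb E_0\partial_sf\|_{2p}^2\le(1+o(1))\,2pv/(el^2)$ as $p\to\infty$.

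2. Second derivatives of $f$ at a fixed point have variance at most $3/l^4$, and $a^*$ is independent of $f$. Doob's inequality gives $\|\sup_t\mathbb E_tO_s\|_{2p}\le C\sqrt p/l^2$.

3. By (2), Cauchy–Schwarz and (F1), the martingale $\mathbb E_t\partial_sf$ has quadratic variation at most $12\sum_j\omega_j\sup_t\mathbb E_t(\partial_j\partial_sf)^2$. By Doob's inequality and (13), this has $L^p$ norm at most $C\omega p/l^4$. The Burkholder–Davis–Gundy (BDG) inequality for continuous martingales has constant $C\sqrt p$. Therefore
$$\big\|\sup_t|\mathbb E_t\partial_sf-\mathbb E_0\partial_sf|\big\|_{2p}\le C\,\frac{\sqrt p}l\sqrt{pT}.$$

Since $l$ is large and $pT\le\delta R$, the last two terms are as small as we wish relative to the bound on the first. So the supremum over $t$ of the squared bracket has $L^p$ norm at most $(1+\alpha)2pv/(el^2)$. By (13),

$$\|Q\|_p\le\bar Q:=2(1+\alpha)\,p\,v\,T .$$

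By Cauchy–Schwarz, $|\partial_s\phi|\le1/(l\sqrt v)$. The martingale $\mathbb E_t\phi$ therefore starts at $1$ and has quadratic variation at most $T/v$. Define

$$\mathcal G=\{Q\le(1+\alpha)\bar Q,\ \ \tilde\phi\ge1-\alpha\}.$$

For small $\delta$,

$$\mathbb P(\mathcal G^c\mid U)\le(1+\alpha)^{-p}+e^{-\alpha^2v/2T}\le2(1+\alpha)^{-p}.\tag{14}$$

*Step 3: the gain on $\mathcal G$.* For $\lambda>0$, let

$$H(y,t)=\mathbb E_Z\,\lambda^{-1}\ln\sum_xe^{\lambda(y(x)+\sqrt t\,Z(x))}.$$

Its Hessian in $y$ is a quadratic form $z\mapsto\sum_{x<x'}c_{xx'}(z(x)-z(x'))^2$ with $c_{xx'}\ge0$. Moreover $\partial_tH=\frac12\sum_{x<x'}c_{xx'}\,d(x,x')^2$.

Put $M_t=\mathbb E_t\theta^\perp$. By Itô's formula and the definition of $Q_t$, the process

$$H\big((1-\alpha)U+M_t,\ (1+\alpha)\bar Q-Q_t\big)$$

is a supermartingale until $Q_t$ reaches $(1+\alpha)\bar Q$. On $\mathcal G$, the martingale $M_t$ stopped at that time ends at $M$. Use $H(y,t)\ge\max y$ and optional stopping, and let $\lambda\to\infty$. With (7), we obtain

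$$\mathbb E\big[1_{\mathcal G}D(\tilde\phi,M)\big]\le\mathbb ED\Big(1-\alpha,\sqrt{(1+\alpha)\bar Q}\,Z\Big)\le\frac{1+\alpha}{1-\alpha}\cdot\frac{w\bar Q}{2\sqrt v}.$$

*Step 4: the gain off $\mathcal G$.* We always have $\tilde\phi\ge\min k\ge e^{-6R}=:\varphi_0$. Let $\Lambda=\max_{x\ne x'}(M(x)-M(x'))/d(x,x')$. Then $D(\tilde\phi,M)\le D_*(\Lambda)$, where

$$D_*(y)=\max_x\big\{\varphi_0(U(x)-U(x_0))+y\,d(x,x_0)\big\}.$$

The positive part of $Z(x)-Z(x_0)$ has mean $d(x,x_0)/\sqrt{2\pi}$. Comparing $x_0$ with the maximiser in $D_*(y)$ therefore shows that $D_*(y)\le\mathbb E_ZD(\varphi_0,\sqrt{2\pi}\,yZ)$. By (7), $\mathbb ED_*(y)\le Cwy^2$ for each fixed $y$.

The BDG inequality and $K^2\le e^p$ give $\|\Lambda\|_{2p}\le y_0:=C(p\bar Q)^{1/2}$, conditionally on $U$. With (14) and Markov's inequality,

$$\mathbb E\big[1_{\mathcal G^c}D_*(\Lambda)\mid U\big]\le2(1+\alpha)^{-p}D_*(2y_0)+\sum_{j\ge1}4^{-pj}D_*(2^{j+1}y_0).$$

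The mean of the right side is at most $Cp(1+\alpha)^{-p}w\bar Q$. This is at most $\alpha w\bar Q$ for large $p_0$.

*Step 5: comparison.* Inserting Steps 3 and 4 into (8) gives

$$V(m)-W(0)\le(1+O(\alpha))\,w\sqrt v\,\frac{J}{288\,l^2}\cdot2p\beta .$$

By (4) and Lemma 1, $g'\ge(1-\alpha)/(288l^2)$ on $[0,\delta]$. Since $g(0)^{J-1}\ge\sqrt v$,

$$W(b)-W(0)\ge(1-\alpha)\,w\sqrt v\,\frac{J}{288\,l^2}\cdot b .$$

For small $\alpha$ and large $C_1$ we have $(1-\alpha)L\ge2(1+O(\alpha))p$, which completes the proof. ∎

### A.5 Proofs of Theorems 1 and 2

*Proof of Theorem 1.* Suppose $V(m)>W(C\beta)$, with $C$ large. By (1), $J>C$. Choose $b_1$ with $W(b_1)=W(0)+\frac\zeta2(w-W(0))$, and let $b=\max(C\beta,b_1)$. Then $\zeta w/2\le W(b)<V(m)$, and (6) gives $J\rho(b)/l^2\le R(\zeta)$.

We next bound $b$ from below. If $b\le1$, then $J/l^2\le12R(\zeta)$, so $l$ is large. Then (4) and (3) give

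$$W(b)-W(0)\le\frac{wJb}{144\,l^2},\qquad w-W(0)\ge c(\zeta)\,\frac{wJ}{l^2}.$$

In all cases, therefore, $b\ge\delta(\zeta)$ for some $\delta(\zeta)\in(0,1]$. For $C\ge L_0(\delta(\zeta),R(\zeta))$, Proposition 1 gives $V(m)\le W(b)$, a contradiction. ∎

*Proof of Theorem 2.* Suppose $V(m)>W(L\beta)$. By (1), $J>L$, which is large if $C(\varepsilon,\eta)$ is. Let $b$ be the least number with $b\ge L\beta$ and $W(b)\ge\eta w/2$. Then $W(b)<V(m)$, and (6) gives $J\rho(b)/l^2\le R(\eta)$.

Take $\delta$ from Proposition 2. If $b\le\delta$, that proposition gives $V(m)\le W(b)$. Otherwise Proposition 1 does, provided $C(\varepsilon,\eta)\ln2\ge L_0(\delta,R(\eta))$. Either way we have a contradiction. ∎

### A.6 Counting the Simulation Runs

**Lemma 3.** *An algorithm with at most $m$ observations and $n\ge1$ runs has value at most $(1+\sigma^2/n)^{-1/2}\,V(m)$.*

*Proof.* Write $\theta(x,a)=\langle\xi,\Phi(x,a)\rangle$, where $\xi$ is a sequence of independent standard normals and $\Phi(x,a)\in\ell^2$ has norm at most $1$. Call $\chi$ a *signal of precision $P$* if, given $\xi$, it is Gaussian with mean $P\xi$ and covariance $P$.

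Suppose $P\succeq I/\sigma^2$ and a run is requested at a point with feature vector $\Phi$. Answer it with

$$y=\langle\chi,P^{-1}\Phi\rangle+N\big(0,\ \sigma^2-\langle\Phi,P^{-1}\Phi\rangle\big),$$

using independent noise. Given $\xi$, this has the law of a true run. A covariance calculation shows that $\chi-y\Phi/\sigma^2$ is conditionally independent of $y$, and is a signal of precision $P-\Phi\Phi^\top/\sigma^2$. One signal of precision $(n/\sigma^2)I$ can therefore answer $n$ adaptively chosen runs.

The value is unchanged if we replace $\theta$ by its conditional mean given that signal. This conditional mean has the law of $(1+\sigma^2/n)^{-1/2}\theta$, and the signal is independent of $a^*$ and the sources. The claim follows from the definition of $V(m)$. ∎

*Proof of Theorem 3.* Enlarge the constants so that $L\ge J_0(\eta)$. If $J\le L$, buy $m$ observations from every source and run the algorithm on them.

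Otherwise let $b=\lceil Lm/J\rceil/\tau^2$. Theorem 2, or Theorem 1 for the last assertion, gives $W(b)\ge V(m)\ge\eta w$. By (5) and (6), the posterior $\pi$ at precision $b$ has $v\ge e^{-R(\eta)}$.

Without runs the value is $0$, so $n\ge1$. By Lemma 3, the algorithm's value is at most

$$W(b)-\frac{\eta w}{2n(1+1/\sigma^2)}.\tag{15}$$

In the second stage, draw $n'$ independent inputs from $\pi$ and simulate every solution at each of them. Average the outputs for each solution. Add independent Gaussian noise with covariance $(\sigma^2/n')(\Sigma/\lambda_{\min}-I)$, and recommend the maximiser of the resulting vector $Y$.

Given the data and the drawn inputs, $(\int\theta\,d\pi,\,Y)$ is $\Sigma^{1/2}$ applied to independent copies of a centred Gaussian pair $(\xi_1,\xi_2)$. Here $\mathbb E\xi_1^2=v$. The quantity $\Delta=\mathbb E(\xi_1-\xi_2)^2$ has mean at most $(1+\sigma^2/\lambda_{\min})/n'$ over the draws.

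The conditional value is $w\sqrt v\operatorname{Corr}(\xi_1,\xi_2)$. The standardised versions of $\xi_1$ and $\xi_2$ are at $L^2$ distance at most $2\sqrt{\Delta/v}$, so the correlation is at least $1-2\Delta/v$. The procedure therefore has value at least

$$W(b)-\frac{2we^{R(\eta)/2}(1+\sigma^2/\lambda_{\min})}{n'} .$$

This exceeds (15) for some $n'$ with $Kn'\le\Gamma n$. ∎

### A.7 The Example

*Proof of Theorem 4.* Put $q=\lceil(J/N)\ln N\rceil$ and $b_1=\lfloor m/q\rfloor/\tau^2$. Since $m\ge J\ge N$ and $\beta\le1/N$,

$$\frac qJ\le\frac{1+\ln N}N,\qquad b_1\le\frac1{\ln N},\qquad qb_1\ge\Big(1-\frac qJ\Big)J\beta.\tag{16}$$

Let $\Psi$ be the expected average of the $q$ largest among $J$ independent squared standard normals. Splitting them into $q$ groups shows that $\Psi$ is at least the expected maximum of $\lfloor J/q\rfloor$ of them. So $\Psi\ge(2-o(1))\ln N$ as $N\to\infty$.

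Now fix everything except $l$, and let $l\to\infty$. Define

$$U=\int_A\theta\,da,\qquad Y_s=12\int_A(a_s-\tfrac12)\,\theta\,da .$$

Reflecting one input preserves the law of $\theta$ and changes the sign of only the corresponding $Y_s$. Hence the Gaussian vectors $U,Y_1,\dots,Y_J$ are independent. Their covariances are $(1+o(1))\Sigma$ for $U$ and $(1+o(1))\Sigma/l^2$ for each $Y_s$. By Taylor's theorem,

$$\theta(\cdot,a^*)=U+\sum_sY_s\,(a_s^*-\tfrac12)+O_{L^2}(l^{-2}).\tag{17}$$

Suppose first that the algorithm knows $U$ and the $Y_s$. It proceeds as follows.

1. Let $x_0$ and $x_1$ be the best and second best solutions under $U$.
2. Let $S$ contain the $q$ sources with the largest $|Y_s(x_1)-Y_s(x_0)|$. Observe each with precision $b_1$, obtaining posterior means $\mu_s$.
3. Put $\Delta=\sum_{s\in S}(Y_s(x_1)-Y_s(x_0))(\mu_s-\frac12)$. Recommend $x_1$ if $\Delta>U(x_0)-U(x_1)$, and $x_0$ otherwise.

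The probability of recommending $x_1$ tends to $0$. By (17) and Cauchy–Schwarz,

$$\text{value}-W(0)=\mathbb E\big(\Delta-U(x_0)+U(x_1)\big)_++o(l^{-2}).$$

Let $f_{xx'}$ be the sub-probability density of $Z(x)-Z(x')$ on the event that $x$ is best and $x'$ is second best. It is bounded and continuous on $[0,\infty)$, and $f_{xx'}(0)=f_{x'x}(0)$. Gaussian integration by parts gives, with sums over ordered pairs,

$$w=\sum_{x\ne x'}\operatorname{Cov}\big(Z(x),Z(x)-Z(x')\big)f_{xx'}(0)=\frac12\sum_{x\ne x'}d(x,x')^2f_{xx'}(0).$$

Given $(x_0,x_1)=(x,x')$, the variable $\Delta$ is independent of $U$. It is distributed as $(1+o(1))/l$ times a fixed symmetric variable with variance $d(x,x')^2\,q\,\Psi\operatorname{Var}\mu_s$. Comparison with the best linear estimator gives $\operatorname{Var}\mu_s\ge b_1/(144+12b_1)$.

By symmetry, $\int_0^\infty\mathbb E(\Delta-y)_+\,dy=\mathbb E\Delta^2/4$. Dominated convergence therefore yields

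$$\text{value}-W(0)\ge(1+o(1))\,\frac{w}{288\,l^2}\cdot\frac{\Psi\,q\,b_1}{1+b_1/12}.$$

For fixed $b$, (4) and Lemma 1 give

$$W(b)-W(0)\le(1+o(1))\,\frac{w}{288\,l^2}\cdot Jb .$$

Take $b=(2-\varepsilon)\beta\ln N$. By (16) and the bound on $\Psi$, the first gain is strictly larger when $N\ge N_0(\varepsilon)$ and $l$ is large. Also $W(0)\to w$, so the value exceeds $\eta w$.

Finally, runs at uniformly drawn inputs estimate $U$ and the $Y_s$ consistently. The algorithm's choices are almost surely locally constant in these vectors. By dominated convergence, both strict inequalities persist when the vectors are replaced by estimates from sufficiently many runs. ∎
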